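# Differencing Operators in Bandwidth Choice for Differentiation

Claude

*Autonomous unpublished manuscript*

Rice's method chooses the bandwidth of an estimate of the $r$th derivative by comparing the estimate with differenced data. We ask which differencing operators may be used. We treat a smooth kernel estimate of a smooth periodic function, with mild conditions on the design and the quadrature, and a search over bandwidths of the optimal order. For local, weakly accurate operators we find the exact order of the relative error of the chosen bandwidth, and hence a necessary and sufficient condition for consistency. A crude operator gives Rice's rate and asymptotic normality on unequally spaced designs. On uniform random designs, with the criterion averaged over the design points, every local operator that is sufficiently accurate fails.

*Key words and phrases:* bandwidth choice, derivative estimation, divided differences, random design, unbiased risk estimation.

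## 1. INTRODUCTION

A derivative is not observed, even with error, so there are no residuals by which to judge an estimate of it. Rice [17] therefore compared the estimate with differences of the observations and corrected the resulting sum of squares for bias. His proposal allows any matrix $D_n$ that turns the values of a smooth function into a good approximation of its $r$th derivative. He analysed Fourier differentiation of equally spaced periodic data, showed that the chosen bandwidth is asymptotically normal with relative error of order $n^{-1/(4r+10)}$, and conjectured that such results hold more widely. We ask how much freedom there really is in the choice of $D_n$.

Related criteria built from difference quotients were proposed by Müller, Stadtmüller, and Schmitt [13] and by Charnigo, Hall, and Srinivasan [3]. Differencing operators have been designed to control pointwise bias and variance (De Brabanter *et al.* [5]; Dai, Tong, and Genton [4]), also for random designs (Liu and De Brabanter [12]). Cavalier *et al.* [1] proved exact oracle inequalities for unbiased risk estimation when the problem is diagonal, as Rice's is. Other criteria use integration by parts in place of differencing (Härdle, Marron, and Wand [9]; Chacón and Duong [2]; Ham, Wu, and Cui [8]). To our knowledge, no necessary and sufficient condition on $D_n$ has been given.

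Fix $r\ge1$ and let
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Throughout, $f$ is nonconstant, has period one, and has $r+3$ continuous derivatives. The errors are independent with a common distribution having mean zero, variance $\sigma^2>0$, and finite fourth moment. The points $x_1<\dots<x_n<x_1+1$ are regarded as lying on a circle. We put $x_{i+n}=x_i+1$, $y_{i+n}=y_i$, and $p_i=x_i-x_{i-1}$.

Let $w$ be an even probability density in the Schwartz class. We use the estimate of Priestley and Chao [15],
$$f_n^{(r)}(x;\lambda)=\lambda^{r+1}\sum_{i\in\mathbb Z}p_iy_i\,w^{(r)}[\lambda(x-x_i)], \tag{1.2}$$
which for equal spacing is the periodic form of Rice's kernel estimate. Its risk is
$$MISE_n(\lambda)=E\int_0^1[f_n^{(r)}(x;\lambda)-f^{(r)}(x)]^2\,dx .$$
Bias and variance balance when $\lambda$ has order $N=n^{1/(2r+5)}$, and the risk then has order $N^{-4}$.

Section 2 describes the criterion and our conditions on the design, the quadrature, and $D_n$. Section 3 introduces the noise spectrum of $D_n$. In Section 4 we show under those conditions that the chosen bandwidth is consistent if and only if the Fourier coefficients of the differenced noise, up to frequency $N$, have variances that are uniformly $o(N^{-4})$. Transferring the data to a grid before differencing meets this requirement and extends Rice's limit theorem to unequal spacing.

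For uniform random designs we then obtain three further results. With equal weights at the design points, every local operator of accuracy $O(n^{-1})$ fails. Local polynomial differencing works only above an exact threshold, which for $r=1$ is $n^{11/21}$ observations per difference. Finally, a suitable quadrature rule, with each node inside its stencil, rescues divided differences when $r\le2$ but not when $r\ge3$. Section 5 treats unknown variance and the limits of the results.

## 2. RISK ESTIMATION

The letters $c,C$ denote positive constants, and bounds are asserted for large $n$. Note that $n=N^{2r+5}\ge N^7$.

• Put $\omega_k=2\pi k\sqrt{-1}$ and $e_k(x)=\exp(\omega_kx)$. A periodic function $\phi$ has Fourier coefficients $\phi_k$. A matrix applied to $\phi$ acts on the vector $(\phi(x_i))_i$.

• Let $\zeta_1,\dots,\zeta_m$ be quadrature points with weights $q_j\ge0$ summing to one, and let $Q=\operatorname{diag}(q_j)$. Rice takes $q_j=1/m$.

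• Let $Y$ be the data vector, let $A_n(\lambda)Y$ be the vector of values of (1.2) at the $\zeta_j$, and let $D_n=(D_{ji})$ be a real $m\times n$ matrix.

Rice's criterion is
$$\hat R_n(\lambda)=\sum_jq_j[(D_nY)_j-f_n^{(r)}(\zeta_j;\lambda)]^2+2\sigma^2\operatorname{tr}[D_n^TQA_n(\lambda)]-\sigma^2\operatorname{tr}(D_n^TQD_n). \tag{2.1}$$
Let $\lambda_n$ and $\lambda_n^*$ minimize $\hat R_n$ and $MISE_n$ over $I_n=[aN,bN]$, where $0<a<b$. We call $\lambda_n$ *consistent* if $\lambda_n/\lambda_n^*\to1$ in probability. We will see that $N^4MISE_n(Nt)$ is close to
$$\bar R(t)=\frac{(\int x^2w)^2\int_0^1(f^{(r+2)})^2}{4t^4}+\sigma^2\Big(n\sum_ip_i^2\Big)t^{2r+1}\int(w^{(r)})^2 .$$
As in [17], the interval is assumed wide enough: the minimizer of $\bar R$ stays in a compact subset of $(a,b)$.

Put $J=\lfloor N^{5/4}\rfloor$ and define a matrix $V$ by
$$V_{ki}=\sum_jq_jD_{ji}\,e_{-k}(\zeta_j),\qquad |k|\le J .$$
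Thus $VY$ lists Fourier coefficients of the differenced data. Our conditions are the following.

**(A)** For every arc $I$ with $|I|\ge n^{-1/2}$, $\ \sum_{x_i\in I}(1+n^2p_i^2)\le Cn|I|$.

**(B)** For $0<|k|\le n^{1/2}$, $\ |\sum_jq_je_k(\zeta_j)|\le C(n^{-1}\log n)^{1/2}$.

**(C)** *Locality.* $|D_{ji}|\le n^C$, and $D_{ji}=0$ if the distance from $x_i$ to $\zeta_j$ exceeds $N^{-4/3}$.

**(D)** *Weak accuracy.* Uniformly over periodic $\phi$ with $\|\phi^{(r+2)}\|_\infty\le1$,
$$\sum_{|k|\le J}|(V\phi)_k-\omega_k^r\phi_k|^2=o(N^{-5}).$$

Accuracy in the ordinary sense implies (D). Put $d_j=(D_n\phi)_j-\phi^{(r)}(\zeta_j)$. Under (B) it is enough that, uniformly over the same $\phi$,
$$\sum_jq_j|d_j|\le Cn^{-1/2}\qquad\text{or}\qquad\max_j|d_j|\le CN^{-8/3}. \tag{2.2}$$
Indeed, the moduli of the Fourier coefficients of $\phi^{(r)}$ have sum $O(1)$, and those beyond frequency $n^{1/2}/2$ have sum $O(n^{-3/4})$. So the quadrature reproduces each coefficient with $|k|\le J$ to within $C(n^{-1}\log n)^{1/2}$, and $Jn^{-1}\log n=o(N^{-5})$. The $d_j$ contribute a vector whose norm is at most $CJ^{1/2}\sum q_j|d_j|$. Its norm is also at most $\|G\|^{1/2}\max|d_j|$, where
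$$G=\Big(\sum_jq_je_{l-k}(\zeta_j)\Big)_{|k|,|l|\le J},\qquad\|G-I\|\le CJ(n^{-1}\log n)^{1/2}=o(N^{-2}). \tag{2.3}$$
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $\|\cdot\|_F$ for the Frobenius norm.

A *uniform random design* is an ordered uniform sample on the circle, independent of the errors. Let $\mu_n$ be its empirical measure. The following standard facts hold with probability tending to one.

• Condition (A) holds, and $n^{-3}\le p_i\le Cn^{-1}\log n$. This follows by writing the spacings as normalized exponential variables and applying moment bounds to runs of them.

• Condition (B) holds for $\zeta_j=x_j$ and $q_j=1/n$, by Hoeffding's inequality.

• For a given $h\ge n^{-1}\log n$, Bernstein's inequality gives
$$\sup_{|I|\le4h}\big|\mu_n(I)-|I|\big|\le C(hn^{-1}\log n)^{1/2}. \tag{2.4}$$

The constants in our general results depend on the design only through the constants in the conditions. Those results therefore apply conditionally on a random design, and $D_n$, $q_j$, $\zeta_j$ may depend on that design.

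## 3. THE NOISE SPECTRUM

The $k$th Fourier coefficient of $D_n\varepsilon$ has variance $\sigma^2s_k$, where $s_k=\sum_i|V_{ki}|^2$. We call $(s_k)$ the *noise spectrum* and put
$$S=\max_{|k|\le N}s_k,\qquad\Lambda_n=N^2S^{1/2}. \tag{3.1}$$
The number $\Lambda_n$ involves neither $f$ nor $w$. Conditions (A)–(D) are in force in this section.

Locality prevents the spectrum from varying quickly. Let $m_{li}=\sum_jq_jD_{ji}(\zeta_j-x_i)^l$, with differences taken in $[-\frac12,\frac12)$. These are moments of the columns of $D_n$, whereas accuracy concerns its rows.

**LEMMA 1.** *There is a fixed $L\ge2$ such that*

(i) $\Lambda_n\ge cN^{-1/2}$;

(ii) $s_k\le C(1+|k|/N)^{2L}S$ *for* $|k|\le J$;

(iii) $\sum_{\gamma N\le k\le2\gamma N}s_k\ge cNS$ *for each fixed* $\gamma\in(0,\frac12)$;

(iv) $\sum_i\sum_{l=0}^LN^{2l}m_{li}^2\asymp S$.

*Proof.* For $k=\lfloor N\rfloor$, condition (D) gives $cN^r\le|(Ve_k)_k|\le(ns_k)^{1/2}$. This proves (i).

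Whenever $D_{ji}\ne0$ we have $|k(\zeta_j-x_i)|\le N^{-1/12}$. For a sufficiently large fixed $L$, Taylor's formula and (C) give
$$e_k(x_i)V_{ki}=P_i(k/N)+O(n^{-2}),\qquad P_i(v)=\sum_{l=0}^Lm_{li}\frac{(-\omega_1Nv)^l}{l!}.$$
By (i), the remainders form a vector of norm $o(S^{1/2})$. Let $T$ be the sum in (iv). Then $s_k\le C(1+|k|/N)^{2L}T+o(S)$, and so $S\le CT$.

On polynomials of degree at most $L$, the mean square over the points $k/N\in[\gamma,2\gamma]$ is equivalent to the sum of squared coefficients, uniformly for large $N$. Hence
$$T\le CN^{-1}\sum_{\gamma N\le k\le2\gamma N}s_k+o(S)\le CS .$$
Parts (ii)–(iv) follow. ∎

We next put the criterion in matrix form. Condition (A) gives $\sum p_i^2\le C/n$ and $\max p_i\le Cn^{-3/4}$. For trigonometric polynomials $\phi$ of degree at most $J$ it also gives
$$\sum_i(1+n^2p_i^2)\max_{[x_{i-1},x_i]}|\phi|^2\le Cn\int_0^1|\phi|^2 . \tag{3.2}$$
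To see this, use $\max_I|\phi|^2\le Cn^{1/2}\int_I(|\phi|^2+n^{-1}|\phi'|^2)$ on arcs of length of order $n^{-1/2}$, and note that $J^2\le n$. Define $U_{ki}=p_ie_{-k}(x_i)$ and $X_{ik}=e_k(x_i)$ for $|k|\le J$. Then
$$\|U\|\le Cn^{-1/2},\qquad\|X\|\le Cn^{1/2},\qquad|(U\phi)_k-\phi_k|\le Cn^{-1}\|(\phi e_{-k})'\|_\infty . \tag{3.3}$$

Write $\lambda=Nt$, $R(t)=MISE_n(Nt)$, and $\hat R(t)=\hat R_n(Nt)$. Let $\tilde w(v)=\int w(x)\cos(2\pi vx)\,dx$, $c_k(t)=\omega_k^r\tilde w(k/Nt)$, and $\Gamma=\operatorname{diag}(c_k)_{|k|\le J}$. Derivatives of these quantities are taken in $t$, and all bounds are uniform on $[a,b]$.

Up to frequency $J$, the estimate (1.2) has Fourier coefficients $\Gamma UY$. Since $\tilde w$ is a Schwartz function, dropping its higher frequencies changes $R$, $\hat R$, and their first three derivatives by less than any power of $n^{-1}$ in mean square. We drop them. Apart from a term free of $t$,
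$$\hat R(t)=Y^TMY+2\sigma^2\operatorname{tr}(V^*\Gamma U),\qquad M=U^*\Gamma^*G\Gamma U-U^*\Gamma^*V-V^*\Gamma U . \tag{3.4}$$
The matrix $M$ is real and symmetric. For $0\le j\le3$, Lemma 1(ii) and the decay of $\tilde w$ give
$$\|\Gamma^{(j)}\|\le CN^r,\qquad\|\Gamma^{(j)}\|_F^2\le CN^{2r+1},$$
$$\sum_k|c_k^{(j)}|^2s_k\le CN^{2r+1}S,\qquad\sum_k|c_k^{(j)}|s_k^{1/2}\le CN^{r+1}S^{1/2}. \tag{3.5}$$

Finally, let $g=(\omega_k^rf_k)_{|k|\le J}$, and let $\beta=\Gamma Uf-g$ be the bias vector. Thus
$$\beta_k=\omega_k^r[\tilde w(k/Nt)-1]f_k+c_k[(Uf)_k-f_k], \tag{3.6}$$
where the last bracket is $O((1+|k|)/n)$. Since $\sum|k|^{r+2}|f_k|<\infty$,
$$\sum_k|\beta_k|\le CN^{-2},\qquad\sum_k(1+|k|/N)^L|\beta_k^{(j)}|\le CN^{-2}\quad(1\le j\le3). \tag{3.7}$$
Moreover, $\sum|g_k|\le C$, so (B) and (D) give
$$G\Gamma Uf-Vf=G\beta+(Gg-Vf),\qquad\|Gg-Vf\|=o(N^{-5/2}). \tag{3.8}$$

## 4. THEORETICAL RESULTS

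Lemma 2 shows that the mean of the criterion has the right shape for every operator under consideration. Lemma 3 measures its fluctuations from above and below. Together they give Theorem 1, which we then apply.

**LEMMA 2.** *Under* (A)–(D), *$N^4R^{(j)}=\bar R^{(j)}+o(1)$ for $j=0,1,2$, and $E\hat R^{(j)}=R^{(j)}+o(N^{-9/2})$ for $j=1,2$.*

*Proof.* We have
$$R=\|\beta\|^2+\sum_{|k|>J}|\omega_k^rf_k|^2+\sigma^2\sum_ip_i^2\sum_k|c_k|^2 .$$
The middle term is free of $t$ and is $o(N^{-4})$. The first assertion follows by dominated convergence in (3.6) and a Riemann sum approximation to the last term.

Up to a constant, $E\hat R=f^TMf+\sigma^2\operatorname{tr}(U^*\Gamma^*G\Gamma U)$. By (2.3) and (3.5), replacing $G$ by $I$ changes the trace and its derivatives by $o(N^{-6})$. By (3.8),
$$f^TM'f=2\operatorname{Re}\,(\beta')^*[G\beta+(Gg-Vf)].$$
By (2.3), (3.7), and (3.8), this expression and its derivative differ by $o(N^{-9/2})$ from the first two derivatives of $\|\beta\|^2$. ∎

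**LEMMA 3.** *Under* (A)–(D),

(i) $\sup_t(|\hat R'-R'|+|\hat R''-R''|)=O_p(\Lambda_nN^{-4})$;

(ii) $\|M'\|_F\asymp\Lambda_nN^{-4}$, *and the diagonal of $M'$ has Frobenius norm* $o(\Lambda_nN^{-4})$.

*Proof.* Note that $\Lambda_nN^{-4}=N^{-2}S^{1/2}\ge cN^{-9/2}$. For $1\le j\le3$, (3.3) and (3.5) give
$$\|M^{(j)}\|_F\le Cn^{-1}N^{2r+1/2}+Cn^{-1/2}N^{r+1/2}S^{1/2}\le C\Lambda_nN^{-4}.$$
Also
$$M^{(j)}f=U^*[\Gamma^*(G\Gamma Uf-Vf)]^{(j)}-V^*\beta^{(j)}. \tag{4.1}$$
The first term has norm at most $Cn^{-1/2}N^{r-2}=CN^{-9/2}$. The second has norm at most $\sum s_k^{1/2}|\beta_k^{(j)}|\le CN^{-2}S^{1/2}$. Therefore $\operatorname{Var}\hat R^{(j)}\le C\Lambda_n^2N^{-8}$. Part (i) follows from Lemma 2 and the inequality $\sup|F|\le C\int_a^b(|F|+|F'|)$.

Next, $|M'_{ii}|\le Cp_i^2N^{2r+1}+2p_i\sum_k|c_k'||V_{ki}|$. The diagonal therefore has norm at most $Cn^{-3/4}N^{r+1}S^{1/2}=o(N^{-2}S^{1/2})$.

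For the lower bound we must exclude cancellation among the terms of $M'$. Choose $\gamma$ so small that $1-\tilde w(l/Nt)$ and its derivative in $t$ are bounded away from zero for $\gamma N\le l\le2\gamma N$. For such $l$, let $\mathbf 1_l$ be the $l$th coordinate vector. By (3.3), the entries of $Ue_l-\mathbf 1_l$ are $O(J/n)$. By (D), $\|Ve_l-\omega_l^r\mathbf 1_l\|=o(N^r)$. Hence
$$e_l^*M'e_l=|\omega_l|^{2r}\frac{d}{dt}[1-\tilde w(l/Nt)]^2+o(N^{2r}),$$
so that $\|M'e_l\|\ge cn^{-1/2}N^{2r}$. On the other hand, (3.4) and (3.5) give
$$\|M'e_l+V^*\Gamma'Ue_l\|\le Cn^{-1/2}N^{2r},\qquad\|V^*\Gamma'Ue_l\|\ge cN^rs_l^{1/2}-o(N^rS^{1/2}).$$
These three inequalities imply $N^{2r}s_l\le C\|M'e_l\|^2+o(N^{2r}S)$. Summing over $l$ and using Lemma 1(iii), we obtain
$$cN^{2r+1}S\le\|M'X\|_F^2\le Cn\|M'\|_F^2 .$$
This is the required bound. ∎

**THEOREM 1.** *Assume* (A)–(D), *and put $\delta_n=\min(1,\Lambda_n)$. Then $\lambda_n/\lambda_n^*-1=O_p(\delta_n)$, and for some $c>0$ and all large $n$,*
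$$P\big(|\lambda_n/\lambda_n^*-1|\ge c\,\delta_n\big)\ge c .$$
*In particular, $\lambda_n$ is consistent if and only if $\Lambda_n\to0$. The same condition is necessary and sufficient for $MISE_n(\lambda_n)/MISE_n(\lambda_n^*)\to1$ in probability.*

*Proof.* Put $\hat t=\lambda_n/N$ and $t^*=\lambda_n^*/N$. By Lemma 2, $t^*$ stays away from $a$ and $b$, and $R\asymp R''\asymp N^{-4}$ on $[a,b]$. Thus $R(t)/R(t^*)-1\asymp(t-t^*)^2$, which reduces the last assertion to the others.

Since $\hat R(\hat t)\le\hat R(t^*)$,
$$cN^{-4}(\hat t-t^*)^2\le|\hat t-t^*|\sup|\hat R'-R'| .$$
Lemma 3(i) and the boundedness of $[a,b]$ give the upper bound.

By Lemmas 2 and 3, $\hat R'(t^*)=Z+o_p(\Lambda_nN^{-4})$, where
$$Z=2\varepsilon^TM'f+\sum_{i\ne l}M'_{il}\varepsilon_i\varepsilon_l,\qquad EZ^2\ge c\Lambda_n^2N^{-8}. \tag{4.2}$$
A multilinear polynomial of degree two in independent centred variables of bounded kurtosis satisfies $EZ^4\le C(EZ^2)^2$ (see [14, Chapters 9 and 10]). The Paley–Zygmund inequality then gives
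$$P\big(|\hat R'(t^*)|\ge c_1\Lambda_nN^{-4}\big)\ge2c_2 .$$
Choose $C_1$ so that $\sup|\hat R''|\le C_1\max(1,\Lambda_n)N^{-4}$ with probability at least $1-c_2$. Suppose both events occur. Then either $\hat t$ is an endpoint, or $\hat R'(\hat t)=0$ and $|\hat t-t^*|\ge c_1\delta_n/C_1$. ∎

The condition can fail under very small departures from Rice's setting. Let $\Delta$ denote the forward difference and $[x_j,\dots,x_{j+r}]$ the divided difference.

**COROLLARY 1.** (i) *Let $x_i=i/n$, $\zeta_j=j/m$, $q_j=1/m$, and $m\asymp n$. Put $(D_nY)_j=n^r\Delta^ry_i$ when $\zeta_j\in(x_{i-1},x_i]$. Then $\lambda_n$ is consistent if and only if $n$ divides $m$ for all large $n$.*

(ii) *Let $x_i=(i+\eta_nu_i)/n$, where $0\le\eta_n\le1$ and the $u_i$ are independent uniform variables on $[0,\frac12]$, independent of the errors. Put $\zeta_j=j/n$, $q_j=1/n$, and $(D_nY)_j=r!\,[x_j,\dots,x_{j+r}]Y$. Then $\lambda_n$ is consistent if and only if $\eta_n=o(n^{1/2-r}N^{-2})$.*

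*Proof.* In both cases (A)–(C) hold, and (D) follows from (2.2).

(i) Up to sign and shift, the row $(V_{0i})_i$ is $n^r/m$ times the $r$th difference of the periodic integer sequence that counts the $\zeta_j$ in each gap. If $n$ does not divide $m$, this sequence is not constant, and $s_0\ge n^{2r}/m^2\ge c$. If $n$ divides $m$, summation by parts gives $s_k\le C|k|^{2r}/n$.

(ii) Comparison with $\eta_n=0$ gives $s_k\le C(n^{2r-1}\eta_n^2+|k|^{2r}/n)$. Also $V_{0i}=n^{r-1}F(\eta_nu_{i-r},\dots,\eta_nu_{i+r})$, where $F$ is smooth and $F(0)=0$. Only the term $j=i$ involves the last argument, so the derivative of $F$ in that argument is bounded away from zero. Thus $EF^2\asymp\eta_n^2$ and $|F|\le C\eta_n$. The dependence has finite range, so Chebyshev's inequality gives $s_0\asymp n^{2r-1}\eta_n^2$ with probability tending to one.

Both parts now follow from Theorem 1. ∎

There is nevertheless a simple operator that works on every design satisfying (A). It transfers the data to a grid, a device familiar from wavelet regression (Hall and Turlach [7]), and takes differences afterwards.

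**THEOREM 2.** *Assume* (A). *Let $\zeta_j=j/m$, $q_j=1/m$, and $m\asymp n$. Put $\bar y_j=y_i$ when $\zeta_j\in(x_{i-1},x_i]$, and let $(D_nY)_j=m^r\Delta^r\bar y_j$. Then there are constants $\rho_n\asymp n^{-1/(4r+10)}$ such that $(\lambda_n/\lambda_n^*-1)/\rho_n$ is asymptotically standard normal.*

*Proof.* Conditions (B) and (C) are clear. Define $(\bar UY)_k=m^{-1}\sum_j\bar y_je_{-k}(\zeta_j)$. Summation by parts gives
$$(VY)_k=\{m[e_k(1/m)-1]\}^r(\bar UY)_k .$$
The $i$th gap contains at most $mp_i+1$ grid points. Hence $\|\bar U\|\le Cn^{-1/2}$ by (3.2), and $|(\bar U\phi)_k-\phi_k|\le C(1+|k|)/n$ when $\phi$ and $\phi'$ are bounded. Since $D_n$ annihilates constants, the sum in (D) is $O(J^{2r+3}n^{-2})=o(N^{-5})$.

It also follows that $s_k\le C|k|^{2r}/n$ and $\|M'\|\le CN^{2r}/n=CN^{-5}$. Therefore $\Lambda_n\asymp N^{-1/2}$ and $\|M'\|_F\asymp N^{-9/2}$.

Because $f^{(r+3)}$ is square integrable, (3.6) gives
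$$\sum_kk^2(|\beta_k|^2+|\beta_k'|^2)\le CN^{-4},\qquad\sum_k|k|^{2r}|\beta_k'|^2\le CN^{2r-6}.$$
Since $|c_k|+|c_k'|\le CN^{r-1}|k|$, equations (3.8) and (4.1) yield $\|M'f\|\le CN^{-5}$. The linear part of (4.2) is thus negligible.

By de Jong [6], a quadratic form with zero diagonal in such errors is asymptotically normal if its operator norm is of smaller order than its Frobenius norm. So $\hat R'(t^*)/(\sqrt2\sigma^2\|M'(t^*)\|_F)$ is asymptotically standard normal. By Theorem 1 and Lemmas 2 and 3,
$$\hat t-t^*=-(1+o_p(1))\,\hat R'(t^*)/R''(t^*).$$
Take $\rho_n=\sqrt2\sigma^2\|M'(t^*)\|_F/[t^*R''(t^*)]$. ∎

By Lemma 1(i), no operator satisfying (C) and (D) has a better rate. Yet this operator need not be accurate in the ordinary sense. On a uniform random design, each of its rows vanishes with probability at least $(1-r/m)^n\ge c$.

We now show that accuracy can force failure. Put
$$\alpha=\frac{2(2r+3)}{(2r+1)(2r+5)},\qquad\ell_n=n^{-\alpha},\qquad\text{so that}\quad\ell_n^{\,r+1/2}=N^2/n .$$

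**THEOREM 3.** *Take a uniform random design with $\zeta_j=x_j$ and $q_j=1/n$. Suppose that, with probability tending to one, $D_n$ satisfies* (C) *and*
$$\frac1n\sum_j|(D_n\phi)_j-\phi^{(r)}(x_j)|\le\tau_n\|\phi^{(r+1)}\|_\infty\quad\text{for all periodic }\phi\in C^{r+1}. \tag{4.3}$$
*If $\tau_n=O(n^{-(1+\alpha)/2})$, and in particular if $\tau_n=O(n^{-1})$, then $\lambda_n$ is not consistent. For $r=1$ the exponent $(1+\alpha)/2=31/42$ is sharp: there is a three-point operator with $\tau_n=O(n^{-31/42}\log n)$ for which $\lambda_n$ is consistent.*

*Proof.* Condition (D) follows from (2.2). Let $\ell\sim C_1\ell_n$ with $1/\ell$ an integer, and let $\psi\ne0$ be smooth with support in $(0,1)$. Taking the $x_j$ in $[0,1)$, put
$$W_\nu=\sum_j\psi^{(r)}(x_j/\ell-\nu),\qquad0\le\nu<1/\ell .$$
Each $W_\nu$ has mean zero, variance of order $n\ell$, and fourth moment $O((n\ell)^2)$. So $n^{-1}\sum|W_\nu|$ has mean at least $3c(n\ell)^{-1/2}$, with $c$ independent of $C_1$. Its variance is $O(1/n)$ by the Efron–Stein inequality. It therefore exceeds $2c(n\ell)^{-1/2}$ with probability tending to one.

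Apply (4.3) to $\phi(x)=\ell^r\sum_\nu\operatorname{sign}(W_\nu)\psi(x/\ell-\nu)$. For large $C_1$,
$$(V\phi)_0\ge2c(n\ell)^{-1/2}-C\tau_n/\ell\ge c(n\ell)^{-1/2}.$$
But $|(V\phi)_0|\le C(ns_0)^{1/2}\ell^r$. Hence $\Lambda_n\ge c(\ell_n/\ell)^{r+1/2}$, which is bounded away from zero, and Theorem 1 applies.

For sharpness let $r=1$ and $\ell=\ell_n\log n$. Let $F$ be the step function on the line equal to $j/n$ on $[x_j,x_{j+1})$. Let $F_\ell$ be its convolution with a smooth even density scaled to $[-\ell,\ell]$, and put $\theta_j=F_\ell(x_j)-j/n$. By (2.4),
$$\max|\theta_j|+\ell^2\|F_\ell''\|_\infty\le C(\ell n^{-1}\log n)^{1/2},\qquad\|F_\ell'\|_\infty\le C .$$
Define
$$(D_nY)_j=n\theta_j\,[x_{j-1},x_j]Y+(1-n\theta_j)\,[x_j,x_{j+1}]Y .$$
Then (C) holds. Inequality (4.3) holds with the factor $2(n^{-1}+\max|\theta_j|)=O(n^{-31/42}\log n)$, and (D) follows. Summation by parts gives $V_{ki}=z_i-z_{i+1}$, where
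$$z_i=\theta_i\,[x_{i-1},x_i]e_{-k}+e_{-k}(x_{i-1})\,[x_{i-1},x_i]F_\ell .$$
For $|k|\le N$ it follows that $|V_{ki}|\le C(p_i+p_{i+1}+n^{-1})(N+\|F_\ell''\|_\infty)$. Thus $\Lambda_n\le C(N^{-1/2}+1/\log n)\to0$. ∎

An analogous link between differencing and quadrature is known for the summation-by-parts operators of numerical analysis (Kreiss and Scherer [11]; Hicken and Zingg [10]).

A natural remedy is to use more observations in each difference. Let $K$ be absolutely continuous, positive on $(-1,1)$, and zero elsewhere, with $K'$ of bounded variation. Fit a polynomial of fixed degree $d\ge r+1$ by least squares with weights $K((x_i-\zeta_j)/h)$, and let $(D_nY)_j$ be its $r$th derivative at $\zeta_j$.

**THEOREM 4.** *Take this operator on a uniform random design, with nonrandom $h$ satisfying $n^{-1}(\log n)^4\le h\le N^{-4/3}$. Use equal weights, either at the design points or at $m\asymp n$ equally spaced points. With probability tending to one,* (A)–(D) *hold and*
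$$\Lambda_n\asymp(\ell_n/h)^{r+1/2}+N^{-1/2}.$$
*Thus $\lambda_n$ is consistent if and only if $nh/n^{1-\alpha}\to\infty$. For $r=1,2,3$ the exponent $1-\alpha$ is $11/21$, $31/45$, $59/77$.*

*Proof.* Put $\xi=(nh)^{-1/2}$ and $\bar\xi=\xi(\log n)^{1/2}$. Let $\nu_n$ be the quadrature measure. Both $\mu_n$ and $\nu_n$ satisfy (2.4). So for either measure, the integral of a function supported on an arc of length $4h$ differs from its Lebesgue integral by at most $Ch\bar\xi$ times its total variation.

Let $u(v)=(1,v,\dots,v^d)^T$ and
$$\Sigma=\int uu^TK,\qquad\Sigma_z=h^{-1}\int(uu^TK)\Big(\frac{x-z}h\Big)\,d\mu_n(x).$$
Then $\|\Sigma_z-\Sigma\|+h\|\partial_z\Sigma_z\|\le C\bar\xi$, and
$$D_{ji}=n^{-1}h^{-r-1}u^{(r)}(0)^T\Sigma_{\zeta_j}^{-1}(uK)\Big(\frac{x_i-\zeta_j}h\Big).$$
The rows have absolute sums $O(h^{-r})$ and are exact for polynomials of degree $r+1$. The error in (2.2) is therefore $O(h^2)$, and (C) and (D) hold.

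Define the polynomials $\pi_r(v)=u^{(r)}(0)^T\Sigma^{-1}u(v)$ and $\kappa(s,v)=u(s)^T\Sigma^{-1}u(v)$. We have $e_k(x_i)V_{ki}=n^{-1}h^{-r}T_k(x_i)$, where
$$T_k(y)=h^{-1}\int u^{(r)}(0)^T\Sigma_z^{-1}(uK)\Big(\frac{y-z}h\Big)e_k(y-z)\,d\nu_n(z).$$
Insert $\Sigma_z^{-1}=\Sigma^{-1}-\Sigma^{-1}(\Sigma_z-\Sigma)\Sigma^{-1}+O(\bar\xi^2)$ and write $d\nu_n=dz+(d\nu_n-dz)$. The term containing both fluctuations is $O(\bar\xi^2)$. In the terms containing one fluctuation, replacing $e_k$ by one costs $O(Nh\bar\xi)$ for $|k|\le N$. Both errors are $o(\xi)$. Hence, uniformly in $y$ and $|k|\le N$,
$$T_k(y)=\int(\pi_rK)(v)e_k(hv)\,dv+W(y)+o(\xi), \tag{4.4}$$
where
$$W(y)=h^{-1}\int H\Big(\frac{x-y}h\Big)[d\mu_n(x)-dx],$$
$$H(s)=\theta\,(\pi_rK)(-s)-\int(\pi_rK)(s+v)\,\kappa(s+v,v)\,K(v)\,dv .$$
Here $\theta=1$ if $\nu_n=\mu_n$. For the grid $\theta=0$, because the corresponding term is $O(\xi^2)$. The moments of $\pi_rK$ below order $r$ vanish, so the first term of (4.4) is $O(|kh|^r)$.

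We claim that $H\not\equiv0$. By the reproducing property, $\kappa(\cdot,-1)$ is a nonzero polynomial orthogonal to all polynomials of degree below $d$ for the weight $(1+v)K(v)$. Its zeros therefore lie in $(-1,1)$, and $\kappa(1,-1)\ne0$. The nonzero polynomial $\pi_r$ has a fixed sign just to the left of 1. For $s$ slightly less than 2, the first term of $H(s)$ vanishes and the integrand in the second has a fixed nonzero sign. This proves the claim.

Let $\tilde H$ be the Fourier transform of $H$. By Parseval's relation,
$$\int_0^1W^2=\sum_{k\ne0}|\tilde H(hk)|^2\Big|\int e_k\,d\mu_n\Big|^2 .$$
For $k>0$ the last factors are uncorrelated, with mean $1/n$ and variance at most $n^{-2}$. So $\int W^2$ has mean asymptotic to $\xi^2\int H^2$ and variance $O(h\xi^4)$. Also $|W|+h|W'|\le C\bar\xi$. Dividing the circle into arcs of length about $h$ gives $\int W^2d\mu_n-\int W^2=O(\bar\xi^3)=o(\xi^2)$.

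It follows from (4.4) that, with probability tending to one,
$$s_0\asymp n^{-2}h^{-2r-1},\qquad S\le C(n^{-2}h^{-2r-1}+N^{2r}/n).$$
Lemma 1(i) and Theorem 1 complete the proof. ∎

The other natural remedy is to keep the divided differences and adapt the quadrature to the design.

**THEOREM 5.** *Let $(D_nY)_j=r!\,[x_j,\dots,x_{j+r}]Y$ and $\zeta_j\in[x_j,x_{j+r}]$, for $j=1,\dots,n$.*

(i) *Let $r\le2$, and assume* (A) *and $\min p_i\ge n^{-C}$. If $\zeta_j=x_{j+1}$ and $q_j=(x_{j+r}-x_j)/r$, then $\lambda_n/\lambda_n^*-1=O_p(N^{-1/2})$.*

(ii) *Let $r\ge3$ and take a uniform random design. Then $\lambda_n$ is not consistent for any such nodes and any weights satisfying* (B), *even if they depend on the whole design.*

*Proof.* In (i) the quadrature error for $e_k$ is $O(|k|/n)$, so (B) holds. In both parts (C) holds, and (D) follows from (2.2).

(i) Summation by parts gives
$$V_{ki}=e_{-k}(x_i)-e_{-k}(x_{i+1})\quad(r=1),\qquad V_{ki}=[x_i,x_{i+1}]e_{-k}-[x_{i-1},x_i]e_{-k}\quad(r=2).$$
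So $|V_{ki}|\le C|k|^r(p_i+p_{i+1})$ and $\Lambda_n\le CN^{-1/2}$. Apply Theorem 1.

(ii) By Theorem 1 it suffices to show that $S>1$ with probability tending to one. Suppose that $S\le1$.

Let $B_j$ be the B-spline of integral one with knots $x_j,\dots,x_{j+r}$, so that $(D_n\phi)_j=\int\phi^{(r)}B_j$. Put $B=\sum q_jB_j$, a function of integral one on the circle. Since $(V\phi)_0=\int\phi^{(r)}B$, the $k$th Fourier coefficient of $B$ is $O(n^{1/2}|k|^{-r})$. For $0<|k|\le n^{1/3}$ it is $O((n^{-1}\log n)^{1/2})$, by (B) and the bound on the spacings. As $r\ge3$, summing these bounds shows that $B=1+o(1)$ uniformly. In particular $B\ge\frac12$.

Multiply all positions and weights by a factor $\Theta\sim n$ that makes the spacings independent standard exponential variables. This multiplies $m_{li}$ by $\Theta^{1+l-r}$, which is at most one for $l\le2$. Lemma 1(iv) therefore gives, in the new units,
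$$\sum_i\sum_{l=0}^2m_{li}^2\le C . \tag{4.5}$$

Put $L_1=2(r+1)3^{r-1}$, and consider a block of consecutive stencils, relabelled $j=0,\dots,L_1$, with $x_0=0$. Their B-splines are exactly those that do not vanish on $I=(x_{r-1},x_{L_1+1})$. Since $B\ge\frac12$, their total weight is at least $|I|/2$. Let $\Phi$ be the minimum of
$$\sum_{i=r}^{L_1}\sum_{l=0}^2m_{li}^2$$
over all nodes in these stencils and all nonnegative weights with total at least $|I|/2$. The minimum is attained, by homogeneity and compactness, and it depends only on the spacings in the block.

We claim that $\Phi>0$ almost surely. Suppose that $\Phi=0$. Since $B_j^{(r)}=(-1)^r\sum_iD_{ji}\delta_{x_i}$ in the sense of distributions, each spline $\sum_jq_j\zeta_j^lB_j$, $l=0,1,2$, is then a polynomial of degree below $r$ on $I$. The B-spline coefficients of a polynomial are the values of its polar form at the interior knots (Ramshaw [16]). That is,
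$$q_j\zeta_j^l=\frac{x_{j+r}-x_j}{r}\,\Pi_l(x_{j+1},\dots,x_{j+r-1}),\qquad0\le j\le L_1,$$
where $\Pi_l$ is affine in each variable. Thus $\Pi_0\Pi_2-\Pi_1^2$ vanishes at all these tuples.

The block contains two groups of $3^{r-1}$ stencils, all pairwise disjoint. Almost surely, no nonzero polynomial of degree at most two in each variable vanishes at all the tuples of either group, because the relevant determinant is a nonzero polynomial in variables with a joint density. Hence $\Pi_0\Pi_2=\Pi_1^2$ identically. Also $\Pi_0\not\equiv0$, since the weights are not all zero.

As a rational function of any one variable, $(\Pi_1/\Pi_0)^2=\Pi_2/\Pi_0$ has degree that is both even and at most one. So $\Pi_1/\Pi_0$ is constant. Each group contains a tuple at which $\Pi_0\ne0$. Two disjoint stencils therefore have the same node, which is impossible. This proves the claim.

Disjoint blocks give independent copies of $\Phi$, and their number tends to infinity. Their sum tends to infinity in probability, contradicting (4.5). ∎

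## 5. CONCLUDING REMARKS

The variance need not be known. By (3.3) and (3.5), the derivatives of the trace in (3.4) are $O(N^{1/2}\Lambda_nN^{-4})$. Replacing $\sigma^2$ by an estimate with error $o_p(N^{-1/2})$ therefore changes $\hat R'$ and $\hat R''$ by $o_p(\Lambda_nN^{-4})$, and all the results stand. Under (A), the estimate $\sum(y_i-y_{i-1})^2/(2n)$ has error $O_p(n^{-1/2})$ and may be used.

The negative results do not depend on the restriction to $I_n$. A consistent minimizer over a larger set would, with probability tending to one, also be a minimizer over $I_n$. The positive results do use the restriction, as do those of [17].

We have kept periodicity and have assumed more smoothness of $f$ and $w$ than Rice did. Theorem 2 thus addresses only the part of his conjecture that concerns spacing. We have shown the exponent in Theorem 3 to be sharp only for $r=1$.

Finally, the noise spectrum can be computed from the design, the weights, and $D_n$ before any response is observed. By Lemma 1(iv), it is small exactly when the weighted columns of $D_n$ have small moments of low order, a property that the accuracy of the rows does not ensure.
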